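\documentclass{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\tF}{\widetilde F}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\xb}{x_{\mathrm b}}
\newcommand{\sD}{\mathsf D}
\newcommand{\sC}{\mathsf C}
\newcommand{\sS}{\mathsf S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\Err}{\mathrm{Err}}

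\title{Self-Smoothing Random-Weight Local SGD\\ Beats Both Minibatch and Single-Client SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether long local horizons and many clients can help at the same time in smooth convex stochastic optimization. Under a variance bound alone they cannot: the better of accelerated minibatch SGD and accelerated single-client SGD is minimax optimal up to logarithms. We prove that this barrier fails when the sample losses are smooth and convex, even if each sample yields one gradient and is then discarded. With unit problem constants, $T$ rounds, and $T^{3/2}$ clients of horizon at least $H$, where $T^{17/6}\le H\le T^{22/7}$, our method has error $O(H^{-3/13}T^{-35/26}\log T)$ in every dimension. Inside this range, that is polynomially smaller than both $T^{-2}$ and $(HT)^{-1/2}$. Each client recombines its own gradients with random signed weights and uses the result to smooth the objective along its own noise. No higher-order smoothness and no model of the noise distribution are assumed.
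\end{abstract}

\section{Introduction}

Local training is meant to replace communication by computation \citep{mcmahan,scaffold}. \citet{hew} analyze it for clients with unequal horizons, smooth convex sample losses, and a new minibatch at every step. In their rates a longer horizon lowers the noise terms and leaves the optimization term unchanged. We ask whether any method can get more out of long horizons in this model.

The obstacle is a theorem of \citet{wbss}. Set all problem constants to one, and allow $T$ rounds of $H$ local steps. However many clients there are, accelerated minibatch SGD has worst-case error of order at least $T^{-2}$, and a single client has error $(HT)^{-1/2}$. If the noise is only known to have bounded variance, no algorithm beats both by more than a logarithmic factor. This limits every analysis that uses just the mean and variance of the gradients, including those of accelerated local methods on general smooth objectives \citep{fedac,khaled}.

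The hard oracle in that theorem does not come from smooth losses, and \citet[Section~5]{wbss} leave open whether smooth losses alone allow a better rate. The known ways around the bound use something more. One is a quadratic objective or a Lipschitz Hessian \citep{local,fedac}. Another is variance reduction, which evaluates the same sample at several points \citep{wang,mixvr}. Under interpolation, \citet{novoselov} obtain an improvement for general convex objectives by reusing samples, and leave a gap for fresh samples. To our knowledge, no earlier method beats both baselines on general smooth convex losses with single-use samples.

We give such a method, \emph{Self-Smoothing Random-Weight Local SGD} (SRW-Local SGD). A local iterate carries noise, and an accelerated server usually pays for this noise in every round. Our clients filter the noise so that its law is nearly the same in all rounds. They then build a much larger perturbation from the same gradients with new random weights. This perturbation makes the objective nearly flat along the noise, and its cost is paid only once.

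\paragraph{Contribution.} (1) A polynomial improvement over both baselines for smooth convex losses with single-use samples, which answers the question of \citet{wbss} (Theorem~\ref{th:global} and Corollary~\ref{cor:rate}). (2) A dimension-free construction that flattens a convex objective along noise of unknown law (Theorem~\ref{th:flat}). (3) A one-step certificate under which a round acts as a gradient step of length of order $m/L$, where $m$ grows polynomially (Theorem~\ref{th:step}).

Several tools are borrowed. Randomized smoothing in accelerated stochastic methods was analyzed by \citet{duchi}, and \citet{kleinberg} view SGD noise as smoothing. Randomly reweighted copies of SGD appear in the online bootstrap \citep{fang}. We also use control variates \citep{scaffold}, the inner--outer structure of gradient sliding \citep{sliding}, and Stein's exchangeable pairs \citep{stein}.

\paragraph{Limitations.} The result is a separation and does not determine the minimax rate. The gain has a small exponent and is proved only for the stated range of horizons. The method uses many clients and long messages, does not attain linear speedup, and is not proposed as a practical algorithm. All clients sample from the same distribution.

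\section{Model}

\begin{assumption}[Smooth convex sample losses]
\label{ass:model}
Let $F(x)=\EE\phi(x)$, where $\phi:\mathbb R^d\to\mathbb R$ is a random convex $L$-smooth function. Finite sums are a special case. There is a minimizer $x_\star$ with $\norm{x_\star}\le R$ and $\EE\norm{\nabla\phi(x_\star)}^2\le v^2$.
\end{assumption}

\begin{assumption}[Single-use samples and unequal horizons]
\label{ass:oracle}
In each round, client $i\in[n]$ takes at most $H_i$ sequential steps. In a step it chooses a point $x$ and a batch size at most $b_i$. It receives the average of $\nabla\phi(x)$ over that many new independent draws, and nothing else about them. Arbitrary messages may be exchanged between rounds.
\end{assumption}

Set $b_0:=\max\{1,\lceil v^2/(LR)^2\rceil\}$. A \emph{query} is the average of $b_0$ sample gradients at one point. Client $i$ can make
\[
\bar H_i:=\bigl\lfloor H_i/\lceil b_0/b_i\rceil\bigr\rfloor
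\]
queries per round, and we call $\bar H_i$ its \emph{effective horizon}. After averaging losses and rescaling, we may assume that $L=R=v=1$, that $F(x_\star)=0$, and that a query returns one $\nabla\phi(x)$. We do so everywhere except in Corollary~\ref{cor:rate}.

In these units, Theorem~1 of \citet{wbss} gives the following. For any algorithm with $n\ge2$ clients, $T$ rounds and horizon $H$, there are a convex $1$-smooth $F$ in high dimension with $\norm{x_\star}\le1$, and an unbiased oracle of variance at most one, on which the expected error is at least a constant times
\begin{equation}
\min\Bigl\{\frac1{T^2\log^2n},\ \frac1{\sqrt{HT}}\Bigr\}.
\label{eq:barrier}
\end{equation}

Throughout, $C$ and $\lesssim$ refer to absolute constants, $\Pi$ is the projection onto the unit ball, and $\Var X:=\EE\norm{X-\EE X}^2$. The appendix contains the proofs.

\section{Local Viewpoint}

The method has two integer parameters $1\le m\le\kappa$, with $\kappa$ at least a sufficiently large absolute constant. It gains a factor $m$ over minibatch SGD and a factor $\kappa/m$ over a single client. Set
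\begin{equation}
\begin{gathered}
T=m^2\kappa^{12},\quad K=m^{10}\kappa^{34},\quad \lambda=1/m,\quad \eta=1/\kappa,\quad \beta=m^{-4}\kappa^{-8},\quad Q=64m^2,\\
N=\kappa^4,\quad M=K/N,\quad \gamma=1/M,\quad B=M\lceil10\ln T\rceil,\quad I=\kappa^{16}.
\end{gathered}
\label{eq:param}
\end{equation}
Here $T$ is the number of server iterations and $K$ is the horizon up to a logarithm. Fix a \emph{base point} $\xb$ and an \emph{anchor} $a$ in the unit ball. Section~\ref{sec:global} chooses them.

\begin{definition}[Particles and clouds]
A \emph{particle} with inputs $e_k$ is a sequence
\begin{equation}
\zeta_{k+1}=(1-\gamma)\zeta_k-\frac\gamma\lambda\Bigl[\eta\nabla\phi_k\bigl(a+\zeta_k/\beta\bigr)+e_k\Bigr],
\label{eq:particle}
\end{equation}
where each $\phi_k$ is a new draw used only by this particle. A \emph{cloud} consists of $N$ particles $\zeta^j$. At step $k$ it receives $N$ \emph{feed gradients} $g_{k,l}$, and particle $j$ has input
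\begin{equation}
e_k^j=\frac{\sqrt{2\pi}}N\sum_{l=1}^N\bigl(w_{k,l}+\kappa w^j_{k,l}\bigr)g_{k,l}.
\label{eq:input}
\end{equation}
The \emph{common weights} $w_{k,l}$ and the \emph{private weights} $w^j_{k,l}$ are independent standard Gaussians. The \emph{mean} of the cloud is $\zeta_k=N^{-1}\sum_j\zeta^j_k$, and its \emph{position} is $a+\zeta_k/\beta$.
\end{definition}

The gradient in \eqref{eq:particle} is evaluated at the noise magnified by $1/\beta$. It pushes the noise into directions in which $F$ grows slowly. The private weights make the mean of a cloud almost linear in the common weights.

A cloud is \emph{at rest} if all its feed gradients are queries at $\xb$. A \emph{cloud point} is the position at time $0$ of a cloud at rest started from zero at time $-B$. A cloud at rest started at time $-\infty$ is stationary (Lemma~\ref{lem:contract}). Tildes mark stationary objects, which appear only in the analysis.

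\begin{definition}[Smoothed objective]
\label{def:smooth}
Take three stationary clouds $\sD,\sC,\sS$ that share their feed gradients and are otherwise independent. Take $Q-1$ further stationary clouds, independent of everything else. At a fixed time, let $\tilde u:=\tilde\zeta^{\sD}-\tilde\zeta^{\sC}$, and let $\tZ$ be the average of the positions of $\sS$ and the further clouds. Define
\[
\tF(x):=\EE F(x+\eta\tZ+\tilde u),\qquad
\cG(a):=\EE\ip{\nabla F(\tilde p)}{\tilde p-x_\star},\qquad
x_\circ:=(1-\eta)x_\star,
\]
where $\tilde p=a+\tilde\zeta^j/\beta$ for one stationary particle.
\end{definition}

The function $\tF$ is convex, $1$-smooth and nonnegative, and it is the same in every round. The vector $\tilde u$ is the noise in a local iterate, and $\eta\tZ$ is the perturbation that smooths it.

\begin{theorem}[Flatness along the local noise]
\label{th:flat}
For every fixed $x$, the point $X=x+\eta\tZ$ satisfies
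\[
\EE\norm{\nabla F(X+\tilde u)-\nabla F(X)}^2\lesssim\frac{\lambda^2}T\bigl(T^{-2}+\EE F(X)\bigr).
\]
\end{theorem}

Smoothness alone gives the bound $\EE\norm{\tilde u}^2\lesssim\kappa^2\lambda^2T^{-3}$. Near the optimum the theorem saves the factor $\kappa^2$.

In Algorithm~\ref{alg:local}, cloud $\sD$ descends, cloud $\sC$ centers it, and cloud $\sS$ smooths. The query point depends on the sign of the common weight of $\sD$. Thus $\sD$ receives a gradient signal, while the inputs of $\sC$ and $\sS$ have mean zero. Write
\[
\omega_k:=\gamma(1-\gamma)^{M-1-k}\in[\gamma/e,\gamma],\qquad \Omega:=\sum_{k=0}^{M-1}\omega_k\in[1/2,1].
\]

\begin{algorithm}[ht]
\caption{Local branch of SRW-Local SGD}
\label{alg:local}
\begin{algorithmic}[1]
\Require $\xb,a,y,z$, $\alpha\in(0,1]$, control variate $c$, and vectors $Y^1,\dots,Y^Q$, each the sum of its own $Q-1$ independent cloud points
\State Run clouds $\sD,\sC,\sS$ at rest, from zero at time $-B$ to time $0$, with shared feed gradients
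\For{$k=0,\dots,M-1$}
\State Set $u_k\gets\zeta^{\sD}_k-\zeta^{\sC}_k$ and $Z^q_k\gets(a+\zeta^{\sS}_k/\beta+Y^q)/Q$ for $q\in[Q]$
\State Draw the weights of step $k$ for all three clouds
\For{$l=1,\dots,N$}
\State Draw $q\in[Q]$ uniformly and query $g_{k,l}$ at $y+\eta Z^q_k+\one\{w^{\sD}_{k,l}>0\}u_k$
\EndFor
\State Form all inputs by \eqref{eq:input} and update $\sC,\sS$ by \eqref{eq:particle}
\State Update each particle $j$ of $\sD$ by
\[
\zeta^{\sD,j}_{k+1}\gets(1-\gamma)\zeta^{\sD,j}_k-\frac\gamma\lambda\bigl[\eta\nabla\phi^j_k(p^j_k)+e^{\sD,j}_k+c\bigr],\qquad
p^j_k:=\frac{\beta a+\alpha z+\zeta^{\sD,j}_k}{\beta+\alpha(1-\eta)}
\]
\State Set $\hat g_k\gets\frac2N\sum_l\one\{w^{\sD}_{k,l}\le0\}g_{k,l}$
\EndFor
\State Set $u_M\gets\zeta^{\sD}_M-\zeta^{\sC}_M$
\State Send $\Delta=\Omega^{-1}\sum_k\omega_ku_k$ and $h=\Omega^{-1}\bigl(\sum_k\omega_k\hat g_k-\lambda u_M\bigr)-c$
\end{algorithmic}
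\end{algorithm}

\begin{theorem}[One-step certificate]
\label{th:step}
Fix $\xb,a,z$ in the unit ball, $y,c\in\mathbb R^d$ and $\alpha\in(0,1]$. Define
\[
\nu:=\alpha(x_\circ-z),\qquad c_\circ:=\EE\nabla F(y+\eta\tZ),\qquad
\Lambda:=T^{-2}+\alpha^2+F(\xb)+\tF(y).
\]
Let $(\bar\Delta,\bar h)$ be the average output of $m^2T$ independent runs of Algorithm~\ref{alg:local}, each with its own cloud points. Then
\[
\EE\Bigl[\tF(y+\bar\Delta)+\ip{\bar h}{\nu}+\frac{\norm{\bar h}^2}{100\lambda}\Bigr]
\le\tF(y+\nu)+\alpha\eta\,\cG(a)+\frac{C\lambda}T\Lambda+\frac C\lambda\norm{c-c_\circ}^2.
\]
\end{theorem}

Up to the last three terms, this is the descent inequality for a gradient step of length $m/50$. The anchor term carries the factor $\alpha$, so acceleration does not accumulate it.

\section{Accelerated Aggregation}
\label{sec:global}

The server first finds a base point with small $F(\xb)$ and an anchor with small $\cG(a)$. It then runs Nesterov's method on $\tF$ with the averaged client outputs.

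\begin{algorithm}[ht]
\caption{SRW-Local SGD}
\label{alg:global}
\begin{algorithmic}[1]
\State Obtain $\xb$ by $T$ rounds of accelerated minibatch SGD \citep{lan} on the unit ball, with $K$ queries per client and round
\State Each of $I$ clients generates $B$ inputs \eqref{eq:input} for one particle of a cloud at rest, and sends them to client $1$
\State Client $1$ sets $a_1\gets0$. For $i=1,\dots,I$ it runs \eqref{eq:particle} for $B$ steps from zero, with anchor $a_i$ and the $i$th input sequence, and sets $a_{i+1}\gets\Pi(a_i+\zeta/\beta)$ for the final $\zeta$
\State Choose $a$ uniformly from $a_1,\dots,a_I$ and set $x_0\gets0$, $z_0\gets0$
\For{$t=0,\dots,T-1$}
\State Set $\alpha_t\gets2/(t+2)$ and $y_t\gets(1-\alpha_t)x_t+\alpha_tz_t$
\State Each of $m^2TQ^2$ clients generates one cloud point; every point is used once below
\State Each of $m^2T$ clients receives an average $Z$ of $Q$ cloud points and makes $K$ queries at $y_t+\eta Z$; let $c_t$ be the average of all the answers
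\State Each of $m^2T$ clients runs Algorithm~\ref{alg:local} with $(y_t,z_t,\alpha_t,c_t)$; average the outputs
\State Set $x_{t+1}\gets y_t+\bar\Delta$ and $z_{t+1}\gets\Pi\bigl(z_t-\bar h/(50\lambda\alpha_t)\bigr)$
\EndFor
\State Return $\hat x=x_T+\eta Z$, where $Z$ is the average of $Q$ new cloud points
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global convex rate]
\label{th:global}
Under Assumptions~\ref{ass:model} and~\ref{ass:oracle}, Algorithm~\ref{alg:global} with the parameters \eqref{eq:param} can be run with $T^{3/2}$ clients, at most $7T$ rounds, and at most $50K\ln T$ queries per client and round. Its output satisfies
\[
\EE F(\hat x)\le\frac1m\cdot\frac C{T^2}=\frac m\kappa\cdot\frac C{\sqrt{KT}}.
\]
\end{theorem}

\begin{corollary}[Rate with unequal local horizons]
\label{cor:rate}
Let Assumptions~\ref{ass:model} and~\ref{ass:oracle} hold, and let $\bar T\ge2$ be the total number of rounds. Suppose that $\bar T^{17/6}\le H\le\bar T^{22/7}$ and that at least $\bar T^{3/2}$ clients have $\bar H_i\ge H$. Then an algorithm attains
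\[
\EE F(\hat x)-F(x_\star)\le\frac{CLR^2\ln\bar T}{H^{3/13}\,\bar T^{35/26}}.
\]
\end{corollary}

With unit constants and $b_i=1$, this rate, without the logarithm, equals
\[
\frac1{\bar T^2}\Bigl(\frac{\bar T^{17}}{H^6}\Bigr)^{1/26}
=\frac1{\sqrt{H\bar T}}\Bigl(\frac{H^7}{\bar T^{22}}\Bigr)^{1/26}.
\]
For $H=\bar T^\theta$ with $17/6<\theta<22/7$ and $n=\lceil\bar T^{3/2}\rceil$, it is therefore polynomially below \eqref{eq:barrier}. For example, $\theta=3$ reaches error $\epsilon$ with $\widetilde O(\epsilon^{-26/53})$ rounds and $\widetilde O(\epsilon^{-104/53})$ samples per client. Under a variance bound alone, polynomially many clients need either $\widetilde\Omega(\epsilon^{-1/2})$ rounds or $\Omega(\epsilon^{-2})$ samples each.

\section{Conclusion}

For smooth convex sample losses, local computation and parallelism can be used together to beat what either achieves alone. Neither sample reuse nor higher-order smoothness is needed. The minimax rate in this model remains open. So does the question of whether a method with one-vector messages can achieve a polynomial gain.

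\begin{thebibliography}{99}\small
\bibitem[Dahan et~al.(2026)]{mixvr} T. Dahan, B. Hamoud, R. Reshef, M. Jaggi, and K. Y. Levy. Local MixVR: Breaking the communication-sample dependence in distributed learning. arXiv:2606.01128, 2026.
\bibitem[Duchi et~al.(2012)]{duchi} J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM J. Optim.}, 22(2), 2012.
\bibitem[Fang et~al.(2018)]{fang} Y. Fang, J. Xu, and L. Yang. Online bootstrap confidence intervals for the stochastic gradient descent estimator. \emph{JMLR}, 19, 2018.
\bibitem[Janson(1997)]{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Karimireddy et~al.(2020)]{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
\bibitem[Khaled et~al.(2025)]{khaled} A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, and M. Zaheer. Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.
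\bibitem[Kleinberg et~al.(2018)]{kleinberg} R. Kleinberg, Y. Li, and Y. Yuan. An alternative view: When does SGD escape local minima? \emph{ICML}, 2018.
\bibitem[Lan(2012)]{lan} G. Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.}, 133, 2012.
\bibitem[Lan(2016)]{sliding} G. Lan. Gradient sliding for composite optimization. \emph{Math. Program.}, 159, 2016.
\bibitem[McMahan et~al.(2017)]{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem[Nesterov(2004)]{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Novoselov et~al.(2026)]{novoselov} K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.
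\bibitem[Pasechnyuk-Vilensky and Tak\'a\v{c}(2026)]{hew} D. Pasechnyuk-Vilensky and M. Tak\'a\v{c}. Heterogeneous-horizon exact-weight Local SGD. arXiv:2604.24463, 2026.
\bibitem[Stein(1986)]{stein} C. Stein. \emph{Approximate Computation of Expectations}. IMS, 1986.
\bibitem[Wang et~al.(2017)]{wang} J. Wang, W. Wang, and N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch prox. \emph{COLT}, 2017.
\bibitem[Woodworth et~al.(2020)]{local} B. Woodworth, K. K. Patel, S. Stich, Z. Dai, B. Bullins, B. McMahan, O. Shamir, and N. Srebro. Is local SGD better than minibatch SGD? \emph{ICML}, 2020.
\bibitem[Woodworth et~al.(2021)]{wbss} B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}, 2021.
\bibitem[Yuan and Ma(2020)]{fedac} H. Yuan and T. Ma. Federated accelerated stochastic gradient descent. \emph{NeurIPS}, 2020.
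\end{thebibliography}

\appendix
\section{Elementary inequalities and parameter relations}

Write $D(x,y):=F(x)-F(y)-\ip{\nabla F(y)}{x-y}$ and $\norm X_{L^2}:=(\EE\norm X^2)^{1/2}$. Every convex $1$-smooth $f$ satisfies \citep[Theorem~2.1.5]{nesterov}
\begin{equation}
\norm{\nabla f(x)-\nabla f(y)}^2\le\min\bigl\{2(f(x)-f(y)-\ip{\nabla f(y)}{x-y}),\ \ip{\nabla f(x)-\nabla f(y)}{x-y}\bigr\}.
\label{eq:coco}
\end{equation}

\begin{lemma}[Smoothness inequalities]
For all $x,y,e$ and $f\in\{F,\tF\}$,
\begin{gather}
\EE\norm{\nabla\phi(x)-\nabla\phi(y)}^2\le\min\{2D(x,y),\,4F(x)+4F(y)\},\quad \EE\norm{\nabla\phi(x)}^2\le2+4F(x),\label{eq:sample}\\
\norm{\nabla f(x)}^2\le2f(x),\qquad f(x+e)\le2f(x)+\norm e^2,\label{eq:self}\\
\ip{\nabla F(x+e)}{x-y}\ge F(x)-F(y)-\norm e^2/2.\label{eq:near}
\end{gather}
In particular, $\EE\norm{\nabla\phi(x)}^2\le10$ on the unit ball.
\end{lemma}

\begin{proof}
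Averaging \eqref{eq:coco} over $\phi$ gives the bound $2D(x,y)$. The rest of \eqref{eq:sample} follows by passing through $x_\star$, since $D(x,x_\star)=F(x)$. The first part of \eqref{eq:self} follows from $f(x-\nabla f(x))\ge0$. The second follows from the first, smoothness and Young's inequality. For \eqref{eq:near}, use the tangent plane at $x+e$ to bound $F(y)$ from below and $F(x)$ from above. Finally, $F\le2$ on the unit ball.
\end{proof}

Define
\[
s^2:=\frac\gamma{\lambda^2N}=m^{-8}\kappa^{-34},\qquad
A:=\frac\eta{Q\beta}=\frac{m^2\kappa^7}{64},\qquad
\tau:=\frac{\gamma\eta}{(1-\gamma)\lambda\beta}\le2m^{-5}\kappa^{-23}.
\]
Here $s$ bounds the size of the local noise, and $A$ is the coefficient of $\zeta^{\sS}$ in a query point. Substituting \eqref{eq:param} gives
\begin{equation}
\begin{gathered}
\frac{s^2}{\kappa^2}=\frac{\lambda^2}{T^3},\qquad \frac{\kappa^2}{A^2}=\frac{64^2\lambda^2}T,\qquad \frac1{T^2}\le\kappa s\le\frac\lambda T,\qquad A^2\kappa^2s^2\le\frac{\lambda^2}T,\\
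\frac{\gamma\kappa^2}\lambda\le\frac\lambda T,\qquad \frac{\kappa^2}N=\eta^2,\qquad \frac{\tau^2}\gamma\le\frac4I,\qquad \frac\beta I=\frac1{T^2},\qquad K\ge T^2.
\end{gathered}
\label{eq:rel}
\end{equation}
Since $\kappa$ is large, we also have $A\ge\kappa\ge2$ and $\tau\le1/6$.

\section{Particle estimates and the flatness proof}

\begin{lemma}[Contraction]
\label{lem:contract}
For a convex $1$-smooth $\phi_k$ and a fixed input, the map \eqref{eq:particle} is $(1-\gamma)$-Lipschitz. Suppose that two sequences follow \eqref{eq:particle} with the same functions $\phi_k$, and that $e_k-e'_k$ has mean zero given $(\zeta_k,\zeta'_k,\phi_k)$. Then
\begin{equation}
\EE\norm{\zeta_{k+1}-\zeta'_{k+1}}^2\le(1-\gamma)\EE\norm{\zeta_k-\zeta'_k}^2+\frac{\gamma^2}{\lambda^2}\EE\norm{e_k-e'_k}^2.
\label{eq:contract}
\end{equation}
If they are jointly stationary, then $\EE\norm{\zeta_k-\zeta'_k}^2\le Ns^2\,\EE\norm{e_k-e'_k}^2$. A cloud at rest has a square-integrable stationary version, which is a function of its past draws and weights.
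\end{lemma}

\begin{proof}
In terms of $p_k=a+\zeta_k/\beta$, the recursion reads
\begin{equation}
p_{k+1}=(1-\gamma)\bigl[p_k-\tau\nabla\phi_k(p_k)-\tau e_k/\eta\bigr]+\gamma a.
\label{eq:pform}
\end{equation}
The map $p\mapsto p-\tau\nabla\phi_k(p)$ is nonexpansive by \eqref{eq:coco}. Expanding the square gives \eqref{eq:contract}, because the cross term has mean zero. The stationary bound follows from $\gamma/\lambda^2=Ns^2$. At rest, the maps are independent and identically distributed contractions with square-integrable values. Their compositions converge in $L^2$ as the starting time tends to $-\infty$.
\end{proof}

\begin{lemma}[A stationary particle]
\label{lem:stat}
Let $\tilde p=a+\tilde\zeta/\beta$ for a particle of a stationary cloud. Then
\begin{equation}
\EE\norm{\tilde p-x_\star}^2+\frac\eta{\lambda\beta}\cG(a)\le\norm{a-x_\star}^2+\frac CI,
\qquad \Var\tilde\zeta\lesssim\kappa^2s^2.
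\label{eq:stat}
\end{equation}
Both $\EE F(\tilde p)$ and $\EE D(x_\star,\tilde p)$ are at most $\cG(a)$. A particle started from zero at time $-B$, with the same draws and weights, satisfies
\begin{equation}
\norm{\zeta_0-\tilde\zeta_0}_{L^2}\lesssim\beta T^{-10}.
\label{eq:burn}
\end{equation}
\end{lemma}

\begin{proof}
We have $\ip{\nabla F(p)}{p-x_\star}=F(p)+D(x_\star,p)$, and both summands are nonnegative. The inputs have mean zero, and $\EE\norm{e_k}^2\lesssim\kappa^2/N=\eta^2$. Convexity of the square, \eqref{eq:pform} and \eqref{eq:sample} give
\[
\EE\norm{\tilde p-x_\star}^2\le(1-\gamma)\bigl[\EE\norm{\tilde p-x_\star}^2-2\tau\cG(a)+\tau^2(C+4\cG(a))\bigr]+\gamma\norm{a-x_\star}^2.
\]
Use $4\tau\le1$, divide by $\gamma$, and apply \eqref{eq:rel}. This proves the first part of \eqref{eq:stat}. In particular $\norm{\tilde p}_{L^2}\lesssim1$, so \eqref{eq:burn} follows from $(1-\gamma)^B\le T^{-10}$.

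For the variance, view $\tilde\zeta$ as a solution of \eqref{eq:particle} with $F$ in place of $\phi_k$ and with input $e_k+\eta(\nabla\phi_k-\nabla F)(\tilde p_k)$. This input is conditionally centered and has second moment $O(\eta^2)$. Compare $\tilde\zeta$ with the deterministic fixed point for zero input. Lemma~\ref{lem:contract} gives $\Var\tilde\zeta\lesssim Ns^2\eta^2=\kappa^2s^2$.
\end{proof}

We use the Hermite expansion \citep[Chapters~2 and~4]{janson}. A square-integrable function of a countable standard Gaussian array $G$ is an orthogonal sum $\sum_{i\ge0}f_i(G)$, with $f_0$ constant and $f_1$ linear. Call $G'=\varrho G+\sqrt{1-\varrho^2}\,G''$, with $G''$ an independent copy and $\varrho\in[0,1]$, a \emph{$\varrho$-correlated copy}. Then $\EE[f_i(G')\mid G]=\varrho^if_i(G)$.

\begin{lemma}[Near-linearity in the common weights]
\label{lem:linear}
Let $\tilde\zeta(w)$ be the mean of a stationary cloud at a fixed time, viewed as a function of its array $w$ of common weights. Then $\tilde\zeta(w)=\mu+\ell(w)+r(w)$, where the vector $\mu$ and the linear map $\ell$ depend only on the feed gradients, and
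\[
\EE\norm{\ell(w)}^2\lesssim s^2,\qquad \EE\norm{r(w)}^2\lesssim\frac{s^2}{\kappa^2},\qquad
\EE\norm{r(w')-r(w)}^2\lesssim(1-\varrho)\frac{s^2}{\kappa^2}.
\]
Here $w'$ is a $\varrho$-correlated copy of $w$, and all other randomness is kept the same.
\end{lemma}

\begin{proof}
Set $\rho=(1+\kappa^2)^{-1/2}$. Particle $j$ depends on the weights only through the standard Gaussian array $G=\rho(w+\kappa w^j)$. Condition on the feed gradients, average the particle over its own draws $\phi_k$, and expand the result as $\sum_if_i(G)$.

Replacing $G$ by a $\varrho$-correlated copy changes each input by a centered vector with second moment $O((1-\varrho)\kappa^2/N)$. By Lemma~\ref{lem:contract} and Jensen's inequality,
\[
2\sum_i(1-\varrho^i)\EE\norm{f_i}^2\lesssim(1-\varrho)\kappa^2s^2.
\]
Dividing by $1-\varrho$ and letting $\varrho\uparrow1$ gives $\sum_ii\,\EE\norm{f_i}^2\lesssim\kappa^2s^2$.

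Since $G$ is a $\rho$-correlated copy of $w$, the conditional mean of a particle given the feed gradients and $w$ is $\sum_i\rho^if_i(w)$. Set $\mu=f_0$, $\ell=\rho f_1$ and $r_1=\sum_{i\ge2}\rho^if_i$. The bound on $\ell$ follows. Both bounds claimed for $r$ hold for $r_1$, because $\rho^{2i}\le\kappa^{-4}$ for $i\ge2$ and $1-\varrho^i\le i(1-\varrho)$.

The remainder $r_2=r-r_1$ is an average of $N$ terms. They are independent and centered given the feed gradients, $w$ and $w'$. Hence $\EE\norm{r_2}^2\lesssim\kappa^2s^2/N=s^2/\kappa^2$ by \eqref{eq:stat}. Replacing $w$ by $w'$ changes each input by a centered vector with second moment $O((1-\varrho)/N)$. Lemma~\ref{lem:contract} and the same independence give $\EE\norm{r_2(w')-r_2(w)}^2\lesssim(1-\varrho)s^2/N$.
\end{proof}

The clouds $\sD,\sC,\sS$ have the same $\mu$ and $\ell$. Therefore
\begin{equation}
\tilde u=\ell(w^{\sD}-w^{\sC})+r^{\sD}-r^{\sC},\qquad \EE\tilde u=0,\qquad \EE\norm{\tilde u}^2\lesssim s^2\le\lambda^2T^{-2}.
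\label{eq:u}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:flat}]
We show that adding $\tilde u$ has almost the same effect as a small rotation of the weights of $\sS$. Put
\[
w=w^{\sS},\qquad \varrho=\sqrt{1-2/A^2},\qquad w'=\varrho w+(w^{\sD}-w^{\sC})/A.
\]
Then $w'$ is a $\varrho$-correlated copy of $w$, and $1-\varrho\le2/A^2$. Let $X'$ be $X$ with $w$ replaced by $w'$. By Lemma~\ref{lem:linear},
\[
X'-X=A\,\ell(w'-w)+\chi,\qquad \chi:=A\bigl(r^{\sS}(w')-r^{\sS}(w)\bigr),\qquad \norm\chi_{L^2}\lesssim s/\kappa.
\]
By \eqref{eq:u}, $X'-X-\tilde u=-A(1-\varrho)\ell(w)+\chi-r^{\sD}+r^{\sC}$. Since $A\ge\kappa$,
\begin{equation}
\norm{X'-X-\tilde u}_{L^2}\lesssim s/\kappa.
\label{eq:rot}
\end{equation}

Let $V=\nabla F(X')-\nabla F(X)$. The pair $(w,w')$ is exchangeable and independent of all other randomness in $X$, and $\EE[w'\mid w]=\varrho w$. Therefore
\[
\EE\ip V{\ell(w'-w)}=2\,\EE\ip{\nabla F(X)}{\ell(w-w')}=2(1-\varrho)\,\EE\ip{\nabla F(X)}{\ell(w)}.
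\]
Now \eqref{eq:coco} and \eqref{eq:self} give
\[
\EE\norm V^2\le\EE\ip V{X'-X}\lesssim\frac sA\sqrt{\EE F(X)}+\frac s\kappa\norm V_{L^2}.
\]
By Young's inequality, $\EE\norm V^2\lesssim s^2/\kappa^2+\kappa^2A^{-2}\EE F(X)$. Combining this with \eqref{eq:rot}, smoothness and \eqref{eq:rel} proves the theorem.
\end{proof}

\section{Proof of the one-step certificate}

\paragraph{Coupling.} Consider one run of Algorithm~\ref{alg:local}. Let $\tilde g_{k,l}$ be the gradient at $\xb$ of the draw that produced $g_{k,l}$. This second evaluation occurs only in the analysis. Extend all draws and weights to times before $-B$. Let $\tilde\zeta^{\sD},\tilde\zeta^{\sC},\tilde\zeta^{\sS}$ be the stationary clouds with feed gradients $\tilde g_{k,l}$, and with the same weights and particle draws as the run. Couple the supplied cloud points to stationary ones in the same way.

This defines $\tilde u_k$ and $\tZ^q_k$. For every $k$ and $q$, their joint law is that of Definition~\ref{def:smooth}. Writing $\avg$ for a uniform average, set
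\[
F_k(x):=\avg_qF(x+\eta\tZ^q_k).
\]
For fixed $x$ we then have $\EE F_k(x+\tilde u_k)=\tF(x)$. Also $\EE\nabla F_k(y)=c_\circ$. Define
\begin{gather*}
U^j_k:=\zeta^{\sD,j}_k-\tilde\zeta^{\sD,j}_k,\qquad U_k:=\avg_jU^j_k,\qquad
W:=\avg_j\Bigl(\EE\norm{U^j_M}^2+\sum_k\omega_k\EE\norm{U^j_k}^2\Bigr),\\
\Gamma:=\Lambda+W,\qquad \Err:=\frac\lambda T\Gamma+\frac1\lambda\norm{c-c_\circ}^2.
\end{gather*}
Sums over $k$ run from $0$ to $M-1$. All second moments are finite, because each update has linear growth in $L^2$. By \eqref{eq:burn}, $\norm{U^j_0}_{L^2}\lesssim T^{-10}$.

\begin{lemma}[Tracking]
\label{lem:track}
Let $\varepsilon^q_k:=\eta(Z^q_k-\tZ^q_k)$ and $\varepsilon^{\sC}_k:=\tilde\zeta^{\sC}_k-\zeta^{\sC}_k$, so that $u_k=U_k+\tilde u_k+\varepsilon^{\sC}_k$. Let
\[
\cE_k:=F(\xb)+\avg_q\EE\bigl[F(y+\eta Z^q_k)+F(y+\eta Z^q_k+u_k)\bigr].
\]
Then, for $0\le k\le M$,
\[
\norm{\varepsilon^{\sC}_k}_{L^2}\lesssim\frac\lambda T\sqrt\Gamma,\qquad
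\EE\norm{\varepsilon^q_k}^2\lesssim\frac{\lambda^2}T\Gamma,\qquad
\sum_k\omega_k\cE_k\lesssim\Gamma.
\]
\end{lemma}

\begin{proof}
Let $\delta_k$ be the largest mean squared distance between a particle of $\sC$ or $\sS$ and its stationary copy. Then $\EE\norm{\varepsilon^{\sC}_k}^2\le\delta_k$. By \eqref{eq:burn}, $\delta_0\lesssim T^{-20}$ and $\EE\norm{\varepsilon^q_k}^2\lesssim A^2\delta_k+T^{-20}$. By \eqref{eq:self} and \eqref{eq:u},
\begin{equation}
\cE_k\lesssim\Lambda+\EE\norm{U_k}^2+A^2\delta_k.
\label{eq:Ek}
\end{equation}
Smoothness of the sample losses, through \eqref{eq:sample}, gives $\EE\norm{g_{k,l}-\tilde g_{k,l}}^2\le4\cE_k$. The step-$k$ weights of $\sC$ and $\sS$ are centered and independent of these differences and of the past. Thus \eqref{eq:contract} applies, and
\[
\delta_{k+1}\le(1-\gamma)\delta_k+C\gamma\kappa^2s^2\cE_k\le\delta_k+C\gamma\kappa^2s^2\bigl(\Lambda+\EE\norm{U_k}^2\bigr).
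\]
The second inequality uses \eqref{eq:Ek} and $A^2\kappa^2s^2\le1/T$ with $T$ large. Summing, and using $\gamma\le e\,\omega_k$, gives $\delta_k\lesssim\kappa^2s^2\Gamma$. The claims follow from \eqref{eq:rel} and \eqref{eq:Ek}.
\end{proof}

\begin{lemma}[Variance of the corrected gradient]
\label{lem:var}
For every fixed $u$,
\[
\Var\bigl[\nabla F_k(y+u+\tilde u_k)-\nabla F_k(y)\bigr]\le\frac4Q\norm u^2+\frac{C\lambda^2}T\bigl(\Lambda+\norm u^2\bigr).
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, Theorem~\ref{th:flat}, \eqref{eq:self} and \eqref{eq:u}, the second moment of $\nabla F_k(y+u+\tilde u_k)-\nabla F_k(y+u)$ is $O(\lambda^2(\Lambda+\norm u^2)/T)$. It suffices to show that $\nabla F_k(y+u)-\nabla F_k(y)$ has variance at most $2\norm u^2/Q$.

This vector is the average of $\psi_q=\nabla F(y+u+\eta\tZ^q_k)-\nabla F(y+\eta\tZ^q_k)$, and $\norm{\psi_q}\le\norm u$. Given the stationary position $P_1$ of $\sS$, the $\psi_q$ are independent and identically distributed. So the conditional variance of their average is at most $\norm u^2/Q$.

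Next, $\psi_1$ is a symmetric function of $Q$ independent and identically distributed positions $P_1,\dots,P_Q$. The vectors $\EE[\psi_1\mid P_i]-\EE\psi_1$ have equal $L^2$ norms, and they are the projections of $\psi_1$ onto mutually orthogonal subspaces. Bessel's inequality gives $\Var\EE[\psi_1\mid P_1]\le\norm u^2/Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:step}]
\emph{Step 1: an energy inequality.} Put $\tilde p^j_k=a+\tilde\zeta^{\sD,j}_k/\beta$. Subtracting the two recursions gives
\begin{equation}
U^j_{k+1}=(1-\gamma)U^j_k-\frac\gamma\lambda f^j_k,
\label{eq:Urec}
\end{equation}
where
\[
f^j_k=\eta\bigl[\nabla\phi^j_k(p^j_k)-\nabla\phi^j_k(\tilde p^j_k)\bigr]+\frac{\sqrt{2\pi}}N\sum_l\bigl(w^{\sD}_{k,l}+\kappa w^{\sD,j}_{k,l}\bigr)(g_{k,l}-\tilde g_{k,l})+c.
\]
A standard Gaussian satisfies $\EE[w\one\{w>0\}]=1/\sqrt{2\pi}$, and $\tilde g_{k,l}$ is independent of the weights. Hence the conditional mean of $f^j_k$ given the past is $d^j_k+g^+_k+(c-g^-_k)$, where
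\begin{gather*}
d^j_k=\eta\bigl[\nabla F(p^j_k)-\nabla F(\tilde p^j_k)\bigr],\\
g^+_k=\avg_q\nabla F(y+\eta Z^q_k+u_k),\qquad g^-_k=\avg_q\nabla F(y+\eta Z^q_k).
\end{gather*}
The gradient $g_{k,l}$ depends on $w^{\sD}_{k,l}$ only through its sign. By \eqref{eq:sample} and Jensen's inequality,
\[
\EE\norm{f^j_k}^2\le6\eta^2\EE D(p^j_k,\tilde p^j_k)+C\kappa^2\cE_k+3\norm c^2.
\]
Also $\norm c^2\lesssim\Lambda+\norm{c-c_\circ}^2$ by \eqref{eq:self}. Square \eqref{eq:Urec}, write $(1-\gamma)^2=(1-\gamma)-\gamma(1-\gamma)$, and unroll:
\[
\norm{U^j_M}^2+(1-\gamma)\sum_k\omega_k\Bigl[\norm{U^j_k}^2+\frac2\lambda\ip{f^j_k}{U^j_k}\Bigr]\le\norm{U^j_0}^2+\frac\gamma{\lambda^2}\sum_k\omega_k\norm{f^j_k}^2.
\]
Multiply by $\lambda/(2(1-\gamma))$, average over $j$, and take expectations. We have $6\gamma\eta^2/\lambda\le\eta\beta$ because $\tau\le1/6$. With \eqref{eq:rel} and Lemma~\ref{lem:track}, this yields
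\begin{equation}
\frac\lambda2W+\sum_k\omega_k\avg_j\EE\Bigl[\ip{d^j_k+g^+_k+c-g^-_k}{U^j_k}-\eta\beta D(p^j_k,\tilde p^j_k)\Bigr]\le C\,\Err.
\label{eq:energy}
\end{equation}

\emph{Step 2: the particle term.} Suppress $j$ and $k$. Put $\beta'=\beta+\alpha(1-\eta)$ and
\[
p^\star=\bigl(\beta\tilde p+\alpha(1-\eta)x_\star\bigr)/\beta'.
\]
Since $p=(\beta\tilde p+\alpha z+U)/\beta'$, we have $U-\nu=\beta'(p-p^\star)$. The function $D(\cdot,\tilde p)$ is convex, vanishes at $\tilde p$, and has gradient $d/\eta$ at $p$. Therefore
\begin{equation}
\ip d{U-\nu}\ge\eta\beta'\bigl[D(p,\tilde p)-D(p^\star,\tilde p)\bigr]\ge\eta\beta D(p,\tilde p)-\alpha\eta D(x_\star,\tilde p).
\label{eq:filter}
\end{equation}
By Lemma~\ref{lem:stat}, $\EE D(x_\star,\tilde p)\le\cG(a)$.

\emph{Step 3: the objective term.} By \eqref{eq:near} with $e=\varepsilon^q_k+\varepsilon^{\sC}_k$, and Lemma~\ref{lem:track},
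\[
\EE\ip{g^+_k}{U_k-\nu}\ge\EE F_k(y+U_k+\tilde u_k)-\tF(y+\nu)-C\,\Err.
\]
The vector $U_k$ depends on $F_k$ and $\tilde u_k$, so we linearize at its mean $\bar U_k=\EE U_k$:
\[
\EE F_k(y+U_k+\tilde u_k)\ge\tF(y+\bar U_k)+\EE\ip{\nabla F_k(y+\bar U_k+\tilde u_k)}{U_k-\bar U_k}.
\]
Next, $c-g^-_k$ differs from the centered vector $c_\circ-\nabla F_k(y)$ by a vector with second moment $O(\lambda\,\Err)$. By Young's inequality,
\[
\EE\ip{c-g^-_k}{U_k}\ge-\EE\ip{\nabla F_k(y)}{U_k-\bar U_k}-\frac\lambda8\EE\norm{U_k}^2-C\,\Err.
\]
The two covariances add up to $\EE\ip{V_k}{U_k-\bar U_k}$, where $V_k=\nabla F_k(y+\bar U_k+\tilde u_k)-\nabla F_k(y)$. By Lemma~\ref{lem:var} and $Q=64/\lambda^2$,
\[
\EE\ip{V_k}{U_k-\bar U_k}\ge-\frac2\lambda\Var V_k-\frac\lambda8\EE\norm{U_k}^2\ge-\frac\lambda4\EE\norm{U_k}^2-\frac{C\lambda}T\bigl(\Lambda+\norm{\bar U_k}^2\bigr).
\]
Define
\[
\bar U:=\Omega^{-1}\sum_k\omega_k\bar U_k,\qquad h_\circ:=\Omega^{-1}\sum_k\omega_k\EE\bigl[g^+_k+\avg_jd^j_k\bigr].
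\]
Insert \eqref{eq:filter} and the bounds of this step into \eqref{eq:energy}. They use up at most $3\lambda W/8$ of the term $\lambda W/2$. Divide by $\Omega\in[1/2,1]$ and use convexity of $\tF$ to obtain
\begin{equation}
\tF(y+\bar U)+\ip{h_\circ}\nu+\frac\lambda8W\le\tF(y+\nu)+\alpha\eta\,\cG(a)+C\,\Err.
\label{eq:mean}
\end{equation}

\emph{Step 4: the client outputs.} Unrolling \eqref{eq:Urec} in expectation gives
\[
h_\circ=\Omega^{-1}\Bigl(\sum_k\omega_k\EE g^-_k-\lambda\EE U_M\Bigr)-c+O(T^{-10}).
\]
The conditional mean of $\hat g_k$ is $g^-_k$, and $\EE u_k=\EE U_k+\EE\varepsilon^{\sC}_k$. By Lemma~\ref{lem:track},
\begin{equation}
\norm{\EE\Delta-\bar U}+\norm{\EE h-h_\circ}\lesssim\frac\lambda T\sqrt\Gamma.
\label{eq:bias}
\end{equation}
Since $\norm{\EE g^-_k-c}^2\lesssim\lambda\,\Err$, we also have $\norm{\EE h}^2\le8\lambda^2W+C\lambda\,\Err$.

By \eqref{eq:u} and Lemma~\ref{lem:track}, the vectors $\Delta$, $u_M$ and $\sum_k\omega_kg^-_k$ have second moments $O(\Gamma)$. By \eqref{eq:sample}, the martingale sum $\sum_k\omega_k(\hat g_k-g^-_k)$ has second moment at most
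\[
\frac CN\sum_k\omega_k^2(1+\cE_k)\lesssim\frac{1+\Gamma}K\lesssim\Gamma.
\]
Averaging $m^2T$ independent runs therefore gives $\Var\bar\Delta+\Var\bar h\lesssim\lambda^2\Gamma/T$. Moreover, $\norm\nu\le2\sqrt\Gamma$, and $\norm{\nabla\tF(y+\bar U)}\lesssim\sqrt\Gamma$ by \eqref{eq:self}. Together with \eqref{eq:bias} and smoothness, these bounds give
\begin{gather*}
\EE\tF(y+\bar\Delta)\le\tF(y+\bar U)+C\,\Err,\qquad
\EE\ip{\bar h}\nu\le\ip{h_\circ}\nu+C\,\Err,\\
\frac{\EE\norm{\bar h}^2}{100\lambda}\le\frac{8\lambda}{100}W+C\,\Err.
\end{gather*}
Add these three inequalities and apply \eqref{eq:mean}. The coefficient of $\lambda W$ on the right is $8/100-1/8+C/T$, which is negative for large $\kappa$. Dropping this term proves the theorem.
\end{proof}

\section{Global rate and complexity proofs}

\begin{proof}[Proof of Theorem~\ref{th:global}]
\emph{Resources.} We have $I\le T^{3/2}$, and $m^2TQ^2=4096m^6T\le m\kappa^6T=T^{3/2}$ once $\kappa\ge4096$. Algorithm~\ref{alg:local} makes $N$ feed queries and $3N$ particle queries per step. Its total is $4N(B+M)\le50K\ln T$. Generating a cloud point or an input sequence takes fewer queries. To find the anchor, client $1$ makes $IB=\kappa^{12}K\lceil10\ln T\rceil$ queries, which fit into $T$ rounds. Each server iteration takes three rounds. The total is at most $5T+2$ rounds.

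\emph{Base point.} For a convex $1$-smooth function on the unit ball with gradient variance $\sigma^2$, $T$ steps of accelerated SGD have expected error $O(T^{-2}+\sigma/\sqrt T)$ \citep[Corollary~1]{lan}. Here $\sigma^2\le10/(KT^{3/2})$, so $\EE F(\xb)\lesssim T^{-2}$.

\emph{Anchor.} By \eqref{eq:stat}, \eqref{eq:burn} and nonexpansiveness of $\Pi$,
\[
\EE\norm{a_{i+1}-x_\star}^2+\frac\eta{\lambda\beta}\EE\cG(a_i)\le\EE\norm{a_i-x_\star}^2+\frac CI.
\]
Summing over $i$ gives $\eta\,\EE\cG(a)\lesssim\lambda\beta/I=\lambda T^{-2}$. By \eqref{eq:self}, convexity and Lemma~\ref{lem:stat}, for each fixed $\xb$ and $a$,
\[
\tF(x_\circ)\le2\,\EE F\bigl((1-\eta)x_\star+\eta\tZ\bigr)+\EE\norm{\tilde u}^2\le2\eta\,\cG(a)+Cs^2.
\]
Hence
\begin{equation}
\EE\bigl[\tF(x_\circ)+\eta\,\cG(a)\bigr]\lesssim\lambda T^{-2}.
\label{eq:offset}
\end{equation}

\emph{One iteration.} Condition on the history before iteration $t$, and let $\nu_t,c_\circ,\Lambda_t$ be as in Theorem~\ref{th:step}. By \eqref{eq:burn}, $c_t$ estimates $c_\circ$ with bias $O(T^{-10})$. It is an average of $m^2T$ independent client averages. Each has second moment $O(\Lambda_t+1/K)=O(\Lambda_t)$, by \eqref{eq:sample} and \eqref{eq:self}. So $\EE\norm{c_t-c_\circ}^2\lesssim\lambda^2\Lambda_t/T$. The cloud points of the local runs are independent of $c_t$, so Theorem~\ref{th:step} applies conditionally on $c_t$.

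Since $x_\circ$ lies in the unit ball, the update of $z_t$ satisfies
\[
25\lambda\alpha_t^2\bigl(\norm{z_{t+1}-x_\circ}^2-\norm{z_t-x_\circ}^2\bigr)\le\ip{\bar h}{\nu_t}+\frac{\norm{\bar h}^2}{100\lambda}.
\]
Also $y_t+\nu_t=(1-\alpha_t)x_t+\alpha_tx_\circ$. Define, with full expectations,
\[
\Phi_t:=\EE\Bigl[\frac{1-\alpha_t}{\alpha_t^2}\tF(x_t)+25\lambda\norm{z_t-x_\circ}^2\Bigr].
\]
We have $(1-\alpha_{t+1})/\alpha_{t+1}^2\le1/\alpha_t^2$. Theorem~\ref{th:step}, convexity and \eqref{eq:offset} now give
\[
\Phi_{t+1}\le\Phi_t+\frac{C\lambda}{\alpha_tT^2}+\frac{C\lambda}{T\alpha_t^2}\EE\Lambda_t.
\]

\emph{Summation.} For $t<T$ we have $\alpha_t\ge1/T$. By \eqref{eq:self}, $\tF(y_t)\le2\tF(y_t+\nu_t)+4\alpha_t^2$. With the bounds on the base point and the anchor, this gives $\EE\Lambda_t\lesssim\alpha_t^2(1+\Phi_t)$. Thus
\[
\Phi_{t+1}\le(1+C/T)\Phi_t+C\lambda/T,\qquad \Phi_0\le25\lambda.
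\]
It follows that $\Phi_T\lesssim\lambda$, and so $\EE\tF(x_T)\lesssim\lambda T^{-2}$. Couple the final $Z$ to $\tZ$. By \eqref{eq:self}, \eqref{eq:burn} and \eqref{eq:u},
\[
\EE F(\hat x)\le2\,\EE\tF(x_T)+C(s^2+T^{-20})\lesssim\lambda T^{-2}.
\]
Finally, $\lambda T^{-2}=m^{-5}\kappa^{-24}=(m/\kappa)(KT)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
If $\bar T$ is below an absolute constant, return $0$, whose error is at most $LR^2/2$. Otherwise normalize the problem and put
\[
m_*=(H^6/\bar T^{17})^{1/26},\qquad \kappa_*=(\bar T^5/H)^{1/26}.
\]
Then $m_*^2\kappa_*^{12}=\bar T$ and $m_*^{10}\kappa_*^{34}=H$. The assumed range of $H$ is equivalent to $1\le m_*\le\kappa_*$, and it implies $\kappa_*\ge\bar T^{1/14}$. Take
\[
\kappa=\bigl\lfloor\kappa_*/(2(\ln\bar T)^{1/34})\bigr\rfloor,\qquad m=\min\{\lfloor m_*\rfloor,\kappa\}.
\]
Then $\kappa$ is large enough, $7T\le\bar T$, and $50K\ln T\le H$. Run Algorithm~\ref{alg:global} on the clients with $\bar H_i\ge H$. By Theorem~\ref{th:global}, the normalized error is at most
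\[
Cm^{-5}\kappa^{-24}\lesssim m_*^{-5}\kappa_*^{-24}(\ln\bar T)^{29/34}\le H^{-3/13}\bar T^{-35/26}\ln\bar T.
\]
Multiplying by $LR^2$ undoes the normalization.
\end{proof}

\end{document}
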